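\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\dist}{d_{TV}(\mathcal{L}(W),CP(\boldsymbol{\lambda}))}

\begin{document}

\title{An elementary proof of compound Poisson approximation for subgraph counts in stochastic block models with multiple edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the compound Poisson bound of Coulson, Gaunt and Reinert for the number of copies of a fixed simple graph in a stochastic block model with multiple edges, with their Stein constant replaced by $1$. This implies their theorem in its explicit form, since the estimate of the constant used there is never below $1$. The proof replaces the counts on individual vertex sets, one at a time, by independent variables. It needs no Stein equation and no moment calculations. It also covers fixed multigraphs, provided that the exponents in the bound count adjacent pairs rather than edges. Separately, we show that the original inequality is false if the exact Stein constant is used, and that a version with this constant holds when second moments are included.
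\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} Primary 60F05, 05C80, 62E17

\section{Introduction}

To decide whether a small pattern occurs unusually often in a network \cite{milo}, one needs the distribution of its count under a null model. For rare patterns the standard tool is the Stein--Chen method; see \cite{bhj} for Poisson approximation, \cite{stark} for compound Poisson approximation and \cite{bfr} for a recent survey. When parallel edges are allowed, a single vertex set can carry many copies of the pattern, which leads to compound Poisson laws.

We work with the \emph{stochastic block multigraph model} (SBMM) of \cite{cgr18}, which extends the block model of \cite{hll} and its Poisson version \cite{kn}. Each of $n$ vertices independently receives one of $Q$ classes. Given the classes, the numbers $Y_x$ of edges on the vertex pairs $x$ are independent. If the ends of $x$ have classes $a$ and $b$, then $Y_x$ has the law of a prescribed random variable $Y_{a,b}$ with values in $\mathbb{Z}^+=\{0,1,\ldots\}$. Put
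\[
p=\max_{a,b}\PP(Y_{a,b}\ge1),\qquad \mu_k^*=\max_{a,b}\EE[Y_{a,b}^k],
\]
so that $p\le\min\{1,\mu_1^*\}$.

Let $W$ be the number of copies of a strictly balanced graph $G$. Building on their work \cite{cgr16} on the model without parallel edges, Coulson, Gaunt and Reinert state in \cite[Theorem 3.1]{cgr18} that
\begin{equation}\label{cgr}
\dist\le c(\bl)B(\mu_1^*).
\end{equation}
Here $B$ is the explicit function (\ref{B}), and $c(\bl)$ is a constant attached to the compound Poisson Stein equation. Their theorem is made explicit by the estimate
\begin{equation}\label{cstar}
c(\bl)\le c^*(\bl):=\mathrm{e}^{\lambda}\min\{1,\lambda_1^{-1}\},\qquad \lambda=\textstyle\sum_k\lambda_k.
\end{equation}
Their argument labels the parallel edges, applies a theorem of Roos \cite{roos} to the resulting indicators, and takes (\ref{cstar}) from the analysis of the Stein equation in \cite{bcl}. We know of no other proof.

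In this paper we prove directly that
\begin{equation}\label{ours}
\dist\le B(p)\le c^*(\bl)B(\mu_1^*),
\end{equation}
with the same parameter $\bl$. The proof consists of one telescoping sum (Lemma \ref{lem}) and a count of overlaps (Theorem \ref{main}), and it quotes no external result. It only asks whether a vertex set carries a copy of $G$, and never how many.

The bound (\ref{ours}) does not give (\ref{cgr}) when the exact constant $c(\bl)$ is less than $1$. No proof can do so in general: we show that (\ref{cgr}) with the exact constant is false, even up to a factor depending on $G$. The gap in \cite{cgr18} is that a vertex pair shared by two copies contributes $\EE[Y_{a,b}^2]$, rather than $\EE Y_{a,b}$, to their joint moment.

The ingredients of our proof have a history. Treating a clump of occurrences as one event is standard; see \cite{agg}. The comparison of a rarely non-zero variable with its compound Poisson version is classical \cite{lecam}. The closest earlier work is that of Boutsikas \cite{bou} and Boutsikas and Vaggelatou \cite{bv}, who treat locally dependent variables by coupling inequalities and Lindeberg's replacement method. Our Lemma \ref{lem} follows that scheme, and the estimate in its step (c) is essentially \cite[Lemma 4]{bv}. We add a conditioning step for vertex sets that meet in one point. The overlap count is that of \cite[Theorem 5.B]{bhj} and \cite{cgr16}, and we prove it again here.

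Section \ref{setup} fixes the notation and proves the replacement bound. Section \ref{simple} completes the proof of (\ref{ours}), and Section \ref{multi} extends it to fixed multigraphs. Section \ref{further}, on which nothing earlier depends, concerns the exact Stein constant. It contains two corrected forms of (\ref{cgr}) and the counterexample.

\section{The setup}\label{setup}

\subsection{Subgraph counts and the compound Poisson parameter}

Let $G$ be a simple graph with $v\le n$ vertices, $e\ge1$ edges and no isolated vertices. A given set of $v$ vertices of $K_n$ carries $\rho=v!/|\mathrm{Aut}(G)|$ copies $\beta$ of $G$. Throughout, $S$ and $T$ denote sets of $v$ vertices. Put
\[
X_\beta=\prod_{x\in E(\beta)}Y_x,\qquad Z_S=\sum_{\beta:\,V(\beta)=S}X_\beta,\qquad W=\sum_SZ_S .
\]
Thus $Z_S$ counts the copies of $G$ in the SBMM with vertex set $S$.

For a summable non-negative sequence $\bl=(\lambda_1,\lambda_2,\ldots)$, let $CP(\bl)$ be the law of $\sum_kk\xi_k$, where the $\xi_k\sim Po(\lambda_k)$ are independent. The parameter chosen in \cite[(2.12)]{cgr18} is
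\begin{equation}\label{lam}
\lambda_k=\frac1k\sum_S\EE[Z_SI(Z_S=k)]=\sum_S\PP(Z_S=k).
\end{equation}
We use the distance $d_{TV}(P,P')=\sup_A|P(A)-P'(A)|$, and sometimes write random variables in place of their laws.

\subsection{The replacement method for compound Poisson approximation}

\begin{lemma}\label{lem}
Suppose that, given the classes, every $Z_S$ is non-zero with probability at most $q$. Then, with sums over ordered pairs $(S,T)$,
\[
\dist\le\sum_{S\cap T\ne\emptyset}q^2+\sum_{2\le|S\cap T|<v}\PP(Z_S>0,\,Z_T>0).
\]
\end{lemma}

\begin{proof}
Let $C_S$ be compound Poisson with parameter $(\PP(Z_S=k))_{k\ge1}$, and take the $C_S$ independent of each other and of the model. By (\ref{lam}), $\sum_SC_S\sim CP(\bl)$. With $r=\PP(Z_S>0)$, we have $\PP(C_S=0)=\mathrm{e}^{-r}\ge\PP(Z_S=0)$ and $\PP(C_S=k)\ge\mathrm{e}^{-r}\PP(Z_S=k)$ for $k\ge1$. Hence
\begin{equation}\label{one}
\PP(C_S>0)\le q,\qquad d_{TV}(Z_S,C_S)\le r(1-\mathrm{e}^{-r})\le q^2 .
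\end{equation}

Order the sets arbitrarily and put $W_S=\sum_{T<S}Z_T$. Replace each $Z_S$ by $C_S$, starting from the last set. At every step the variables already inserted are independent of all the others, so
\begin{equation}\label{tel}
\dist\le\sum_Sd_{TV}(W_S+Z_S,\,W_S+C_S).
\end{equation}
Fix $S$ and $A\subseteq\mathbb{Z}^+$, and put $D(u)=I(u+Z_S\in A)-I(u+C_S\in A)$. For $j=0,1$, let $U_j$ be the sum of the $Z_T$ with $T<S$ and $|S\cap T|\le j$. We bound $\EE D(W_S)$ by passing from $U_0$ to $U_1$ to $W_S$.

(a) The variable $U_0$ is independent of $(Z_S,C_S)$, so $|\EE D(U_0)|\le q^2$ by (\ref{one}).

(b) Condition on the classes and on all $Y_x$ with $x\not\subseteq S$. This fixes $U_0$ and $U_1$. The conditional laws of $Z_S$ and $C_S$ both have mass at least $1-q$ at zero, so they are within distance $q$. Therefore
\[
|\EE[D(U_1)-D(U_0)]|\le2q\,\PP(U_1\ne U_0)\le2\sum_{T<S,\ |S\cap T|=1}q^2 .
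\]

(c) The difference $D(W_S)-D(U_1)$ has modulus at most $2$, and it vanishes unless both $W_S\ne U_1$ and $Z_S+C_S>0$. Therefore
\[
|\EE[D(W_S)-D(U_1)]|\le2\sum_{T<S,\ |S\cap T|\ge2}\big\{q^2+\PP(Z_S>0,\,Z_T>0)\big\}.
\]

Add the three bounds and substitute in (\ref{tel}). Step (a) gives the terms with $T=S$, and the factor $2$ turns the sums over $T<S$ into sums over $T\ne S$.
\end{proof}

\section{Compound Poisson approximation: simple fixed graphs}\label{simple}

Let $d(G)=e/v$. The graph $G$ is \emph{strictly balanced} if each of its proper subgraphs has a smaller ratio of edges to vertices. As in \cite{cgr18}, put
\begin{gather*}
\alpha(G)=\min_{H:\,v(H)<v}\frac{e-e(H)}{v-v(H)},\qquad \gamma(G)=\min_H\{d(G)v(H)-e(H)\},\\
\kappa(G,i)=\max\{e-id(G)+\gamma(G),\,(v-i)\alpha(G)\},
\end{gather*}
where $H$ ranges over the non-empty proper subgraphs of $G$. Subgraphs with isolated vertices are excluded in \cite{cgr16} and in the values tabulated in \cite{cgr18}. Our proof is valid whether or not they are excluded. The function in (\ref{cgr}) is
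\begin{equation}\label{B}
B(z)=\frac{\rho^2}{v!}n^vz^e\bigg\{\frac{v^2}{v!}n^{v-1}z^e+\sum_{i=1}^{v-1}\binom vi\frac{n^{v-i}z^{\kappa(G,i)}}{(v-i)!}\bigg\}.
\end{equation}
We need neither the term $i=1$ nor strict balance.

\begin{theorem}\label{main}
For every simple graph $G$ without isolated vertices,
\begin{equation}\label{mainbd}
\dist\le\frac{\rho^2}{v!}n^vp^e\bigg\{\frac{v^2}{v!}n^{v-1}p^e+\sum_{i=2}^{v-1}\binom vi\frac{n^{v-i}p^{\kappa(G,i)}}{(v-i)!}\bigg\}.
\end{equation}
In particular, $\dist\le B(p)\le B(\mu_1^*)\le c^*(\bl)B(\mu_1^*)$.
\end{theorem}

\begin{proof}
Given the classes, any $m$ distinct pairs all carry an edge with probability at most $p^m$. So Lemma \ref{lem} applies with $q=\rho p^e$.

Let $|S\cap T|=i$ with $2\le i<v$. Suppose that a copy of $G$ on $S$ and a copy on $T$ have $m$ edges of $K_n$ in common. Let $H$ be the graph formed by these edges, or a single edge if $m=0$. Then $H$ is isomorphic to a proper subgraph of $G$ without isolated vertices, with $v(H)\le i$ and $e(H)\ge m$. The definitions of $\gamma(G)$ and $\alpha(G)$ give
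\begin{equation}\label{overlap}
e-m\ge e-e(H)\ge\kappa(G,v(H))\ge\kappa(G,i).
\end{equation}
The two copies use $2e-m$ pairs in all, so a union bound gives
\[
\PP(Z_S>0,\,Z_T>0)\le\rho^2p^{e+\kappa(G,i)}.
\]
There are at most $n^v/v!$ sets $S$. Each of them meets at most $v\binom{n-1}{v-1}\le v^2n^{v-1}/v!$ sets $T$, and it meets at most $\binom vin^{v-i}/(v-i)!$ in exactly $i$ vertices. Lemma \ref{lem} now gives (\ref{mainbd}).

The last assertion holds because $B$ is non-decreasing, $p\le\mu_1^*$ and $\mathrm{e}^\lambda\ge\max\{1,\lambda_1\}$.
\end{proof}

\begin{remark}
If $G$ is strictly balanced and $v\ge3$, then $\gamma(G)>0$ and $\alpha(G)>d(G)$. For $p=O(n^{-1/d(G)})$, the bound (\ref{mainbd}) is then
\[
O\big(n^{-1}+\min\{n^{1-\alpha(G)/d(G)},\,n^{-\gamma(G)/d(G)}\}\big).
\]
This is the rate of \cite[Remark 3.2]{cgr18}, and it holds even if the $Y_{a,b}$ have infinite means.
\end{remark}

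\begin{remark}
No symmetry between vertices was used. The conditional law of $Y_x$ may therefore depend on $x$ itself, as in the degree-corrected model of \cite{kn}, if the maximum defining $p$ also runs over $x$. This gives \cite[Corollary 3.5]{cgr18} with $1$ in place of $c(\bl)$.
\end{remark}

\section{Compound Poisson approximation: fixed multigraphs}\label{multi}

Now let $G$ be a loopless multigraph on $v$ vertices, none isolated, in which $e_j$ pairs have multiplicity $j$, for $1\le j\le t$. Its underlying simple graph $\bar G$ has $\bar e=\sum_je_j$ edges. Let $\rho$ be the number of distinct placements $\beta$ of $G$ on a given set of $v$ vertices. If $\beta$ gives multiplicity $m_\beta(x)$ to the pair $x$, put $X_\beta=\prod_x\binom{Y_x}{m_\beta(x)}$. Define $Z_S$, $W$ and $\bl$ as before, and let $p_j=\max_{a,b}\PP(Y_{a,b}\ge j)$.

\begin{theorem}\label{multithm}
For every such multigraph $G$,
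\[
\dist\le\frac{\rho^2}{v!}n^v\bigg\{\frac{v^2}{v!}n^{v-1}\prod_{j=1}^tp_j^{2e_j}+\sum_{i=2}^{v-1}\binom vi\frac{n^{v-i}p^{\bar e+\kappa(\bar G,i)}}{(v-i)!}\bigg\}.
\]
\end{theorem}

\begin{proof}
The proof of Lemma \ref{lem} used only that $Z_S$ is a $\mathbb{Z}^+$-valued function of the $Y_x$ with $x\subseteq S$. So the lemma applies, with $q=\rho\prod_jp_j^{e_j}$. Inequality (\ref{overlap}) for $\bar G$ gives $\PP(Z_S>0,Z_T>0)\le\rho^2p^{\bar e+\kappa(\bar G,i)}$ when $2\le|S\cap T|=i<v$. The pairs $(S,T)$ are counted as before.
\end{proof}

\begin{remark}
The bound in \cite[Theorem 4.1]{cgr18} has the same form, with a factor $c(\bl)$ and a term $i=1$. It has $\mu_j^{**}=\max_{a,b}\EE\binom{Y_{a,b}}{j}\ge p_j$ in place of $p_j$, and $\psi^{e(G)+\kappa_m(G,i)}$ in the sum, where $\psi=\max\{2\mu_{2t}^*,\mu_1^{**},\ldots,\mu_t^{**}\}\ge p$ and $\kappa_m(G,i)\ge0$. If $e(\cdot)$ there counts adjacent pairs, the exponent equals $\bar e+\kappa(\bar G,i)$, and Theorem \ref{multithm} implies that bound with the constant $c^*(\bl)$.

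If $e(\cdot)$ counts edges with multiplicity, that bound is false. Let $G$ be a triangle with all edges doubled. Take $n=4$, $Q=1$, and $Y_{1,1}$ equal to $2$ with probability $p$ and to $0$ otherwise. Then $\mu_2^{**}=p$ and $\psi=32p$, so the bound would be $O(p^6)$ as $p\to0$. But $\PP(W\ge2)\ge p^5$, whereas $CP(\bl)=Po(4p^3)$ gives $\{2,3,\ldots\}$ mass at most $8p^6$.
\end{remark}

\section{Further results: the exact Stein constant}\label{further}

In this section $G$ is simple and $0<\mu_1^*<\infty$. For $A\subseteq\mathbb{Z}^+$, the Stein equation
\begin{equation}\label{stein}
\sum_{k\ge1}k\lambda_kg(j+k)-jg(j)=I(j\in A)-CP(\bl)\{A\},\qquad j\ge0,
\end{equation}
has a unique bounded solution $g_A$ on $\{1,2,\ldots\}$; see \cite{bcl}. Set $g_A(0)=0$, write $\Delta g(j)=g(j+1)-g(j)$, and let $\|\cdot\|$ be the supremum norm. The exact constant in (\ref{cgr}) is $c(\bl)=\sup_A\|\Delta g_A\|$.

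\subsection{Two corrected bounds}

Part (ii) below is what the local approach of \cite{bcl,roos}, used in \cite{cgr18}, yields when shared pairs are given their second moments.

\begin{theorem}\label{corrected}
{\rm(i)} We have $\dist\le(1+\EE W)\,c(\bl)B(\mu_1^*)$.

{\rm(ii)} Suppose that $\mu_2^*<\infty$. Put $\kappa_1=e$ and $\kappa_i=\kappa(G,i)$ for $i\ge2$. Then $\dist$ is at most
\[
c(\bl)\frac{\rho^2}{v!}n^v\bigg\{\frac{v^2}{v!}n^{v-1}(\mu_1^*)^{2e}+\sum_{i=1}^{v-1}\binom vi\frac{n^{v-i}(\mu_1^*)^{2\kappa_i}(\mu_2^*)^{e-\kappa_i}}{(v-i)!}\bigg\}.
\]
\end{theorem}

\begin{proof}
(i) For $A=\{1\}$, the second difference of (\ref{stein}) at $j=0$ reads
\[
\sum_kk\lambda_k\{\Delta g_A(k+1)-\Delta g_A(k)\}-2\Delta g_A(1)=-2 .
\]
Since $\sum_kk\lambda_k=\EE W$, this gives $(1+\EE W)c(\bl)\ge1$. Now apply Theorem \ref{main}.

(ii) Let $Z_S'$ be a copy of $Z_S$ independent of the model, and let $W^S$ be the sum of the $Z_T$ with $T\cap S=\emptyset$. By (\ref{lam}) and (\ref{stein}),
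\[
\PP(W\in A)-CP(\bl)\{A\}=\sum_S\EE[Z_S'g_A(W+Z_S')-Z_Sg_A(W)].
\]
By independence, $\EE[Z_S'g_A(W^S+Z_S')]=\EE[Z_Sg_A(W^S+Z_S)]$. So the term indexed by $S$ has modulus at most
\[
c(\bl)\big\{\EE Z_S\,\EE[W-W^S]+\EE[Z_S(W-W^S-Z_S)]\big\}.
\]
Here $\EE Z_S\le\rho(\mu_1^*)^e$. Copies $\beta,\beta'$ with $i$ common vertices, $1\le i<v$, have $m\le e-\kappa_i$ common edges, by (\ref{overlap}) if $i\ge2$ and trivially if $i=1$. Since $\mu_2^*\ge(\mu_1^*)^2$,
\[
\EE[X_\beta X_{\beta'}]\le(\mu_1^*)^{2e-2m}(\mu_2^*)^m\le(\mu_1^*)^{2\kappa_i}(\mu_2^*)^{e-\kappa_i}.
\]
Counting pairs $(S,T)$ as in Theorem \ref{main} completes the proof.
\end{proof}

\subsection{A counterexample}

\begin{theorem}\label{counter}
Let $G$ be the path on three vertices and let $0<\varepsilon<1$. There is a sequence of models with one class for which, as $n\to\infty$,
\[
\liminf\dist\ge1-\varepsilon\quad\text{and}\quad\limsup c(\bl)B(\mu_1^*)\le18\varepsilon .
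\]
\end{theorem}

We add a few pairs of very large multiplicity to a sparse Erd\H{o}s--R\'enyi graph. They spoil the approximation but hardly change $\mu_1^*$ or $c(\bl)$. To bound $c(\bl)$ we treat (\ref{stein}) as a perturbed Poisson Stein equation, an idea from \cite{bx99}. We use two known estimates. If $\ell>0$, $F$ is bounded, $\xi\sim Po(\ell)$ and $g_F$ solves $\ell g(j+1)-jg(j)=F(j)-\EE F(\xi)$ for $j\ge0$, then
\begin{equation}\label{factors}
\sup_{j\ge1}|\Delta g_F(j)|\le\min\big\{\ell^{-1}(\sup F-\inf F),\ 2\ell^{-1/2}\|\Delta F\|\big\}.
\end{equation}
The first follows by linearity from the bound for indicators in \cite[Lemma 1.1.1]{bhj}, and the second from \cite[Theorem 1.1]{bx06}.

\begin{proof}
\emph{The model.} Let $\phi\ge0$ be a Lipschitz function on $\mathbb{R}$ that vanishes outside $[1,2]$. It is chosen below and does not depend on $n$. Put $L=n^{2/3}$, and for large $n$ define $\pi_k=\PP(Y_{1,1}=k)$ by
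\[
\pi_1=\frac\varepsilon n,\qquad\pi_k=\frac{2\phi(k/L)}{n^2L}\quad(k\ge2),
\]
with the remaining mass at $0$. Call a pair $x$ \emph{light} if $Y_x=1$ and \emph{heavy} if $Y_x\ge2$. We have $n\mu_1^*\to\varepsilon$ and
\[
\ell:=\lambda_1=3\tbinom n3\pi_0\pi_1^2=\varepsilon^2n/2+O(1).
\]
For this graph $\rho=3$, and $\kappa(G,1)=2$ and $\kappa(G,2)=1$ under either convention. Hence
\begin{equation}\label{Bpath}
B(\mu_1^*)=\tfrac92n^3(\mu_1^*)^2\{n\mu_1^*+(n\mu_1^*)^2\}\sim9\ell(\varepsilon+\varepsilon^2).
\end{equation}
For $k\ge2$ write $k\lambda_k=w_k+r_k$, where
\[
w_k=6\tbinom n3\pi_0\pi_1k\pi_k=\theta_n\,(k/L)\,\phi(k/L),\qquad\theta_n\to2\varepsilon,
\]
comes from the triples with one empty, one light and one heavy pair. The remainders $r_k\ge0$ come from triples with two heavy pairs or with no empty pair. Thus
\[
\sum_kr_k\le3\tbinom n3\Big\{\Big(\sum_{k\ge2}k\pi_k\Big)^2+(\mu_1^*)^2(1-\pi_0)\Big\}=O(n^{1/3}).
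\]

\emph{The distance.} Let $\nu$ be a finite measure on $[1,2]$. Let $P_\nu$ be the law of $\sum_iu_iD_i$, where the $u_i$ are the points of a Poisson process of intensity $\nu$ and the $D_i$ are independent $Po(2\varepsilon)$ marks. Let $P_\nu'$ be the law of the sum of the points of a Poisson process of intensity $2\varepsilon\nu$. Their characteristic functions show that both laws are weakly continuous in $\nu$.

Suppose first that $\nu$ consists of unit masses at rationally independent points $z_1,\ldots,z_J\in(1,2)$. Each of the two laws is then that of a sum $\sum_jz_j\eta_j$ with i.i.d.\ integer coefficients $\eta_j$, and the sum determines the coefficients. The probability that $\eta_j=0$ is $\exp(\mathrm{e}^{-2\varepsilon}-1)$ in the first case and $\mathrm{e}^{-2\varepsilon}$ in the second. These differ, so the law of large numbers gives $d_{TV}(P_\nu,P_\nu')>1-\varepsilon$ for large $J$. Total variation distance is lower semicontinuous under weak convergence. By smoothing the masses we can therefore fix $\phi$ so that the same inequality holds for $\nu(du)=\phi(u)\,du$.

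With this $\nu$, the values $Y_x/L$ at the heavy pairs converge in law to a Poisson process of intensity $\nu$. With probability $1-O(1/n)$ the heavy pairs are disjoint, and then
\[
W=W_0+\sum_{x\text{ heavy}}Y_xD_x,
\]
where $W_0$ counts the paths made of two light pairs and $D_x$ counts the light pairs that meet $x$. We have $\EE W_0=\ell+O(1)$ and $\mathrm{Var}\,W_0=O(n)=o(L^2)$. Given the heavy pairs and their multiplicities, the other pairs are independently light with probability $(\varepsilon+o(1))/n$. A pair meets $2(n-2)$ others, and two disjoint pairs have only four of these in common. So the $D_x$ converge jointly to independent $Po(2\varepsilon)$ variables, and $(W-\ell)/L$ converges in law to $P_\nu$.

If $W'\sim CP(\bl)$, its jumps of size one sum to $\ell+O_{\PP}(\sqrt n)$. The jumps accounted for by the $r_k$ have total mean $o(L)$. The remaining jumps have rates $w_k/k=\theta_n\phi(k/L)/L$. So $(W'-\ell)/L$ converges in law to $P_\nu'$, and lower semicontinuity gives the first assertion.

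\emph{The Stein constant.} By (\ref{Bpath}), it remains to prove that $c(\bl)\le(1+o(1))/\ell$. All estimates below are for large $n$ and are uniform in $A$. Let $g=g_A$, let $h(j)$ be the right-hand side of (\ref{stein}), and rewrite that equation as
\begin{equation}\label{pert}
\ell g(j+1)-jg(j)=F(j):=h(j)-F_1(j)-F_2(j),
\end{equation}
where $F_1(j)=\sum_kw_kg(j+k)$ and $F_2(j)=\sum_kr_kg(j+k)$.

Put $\sigma=\sqrt\ell$ and $R=(\log n)^2$, and let $K>3$ be a constant chosen below. Define $\omega(j)=R^{K-\tau(j)}$, where $\tau(j)$ is the point of $[-K,K]$ nearest to $(j-\ell)/L$. Then $\omega$ is non-increasing, $1\le\omega\le R^{2K}$, and $\omega(j-s)\le R^{s/L}\omega(j)\le\mathrm{e}^{s/(2\sigma)}\omega(j)$ for $s\ge0$. Let $N=\|F/\omega\|$, which is finite. We claim that
\begin{equation}\label{point}
|g(j)|\le\frac{11N\omega(j)}{\sigma+|j-\ell|},\qquad j\ge1 .
\end{equation}

For $j>\ell$, iterating (\ref{pert}) upwards gives
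\[
g(j)=-\sum_{s\ge0}a_sF(j+s),\qquad a_s=\frac{\ell^s}{j(j+1)\cdots(j+s)}.
\]
Comparison with a geometric series gives $\sum_sa_s\le1/(j-\ell)$. Also $a_s\le1/\ell$ for all $s$, and $a_{s+1}/a_s\le\ell/(\ell+\sigma)$ for $s\ge\lfloor\sigma\rfloor$, so that $\sum_sa_s\le3/\sigma$. These two bounds give (\ref{point}). For $1\le j\le\ell$, iterating downwards gives
\[
g(j)=\sum_{s=0}^{j-1}b_sF(j-1-s),\qquad b_s=\frac1\ell\prod_{u=1}^s\frac{j-u}\ell .
\]
Put $y=(\sigma+\ell-j)/\ell\in[1/\sigma,2]$. Then $\ell b_s\le\exp\{-s(\ell-j)/\ell-s^2/(2\ell)\}\le\mathrm{e}^{1/2-sy}$ and $\omega(j-1-s)\le\mathrm{e}^{1/2+sy/2}\omega(j)$. Summing over $s$ gives $|g(j)|\le4\mathrm{e}N\omega(j)/(\ell y)$, which proves the claim.

By (\ref{point}), there is a constant $M$, depending only on $\phi$, such that
\[
|F_1(j)|\le MN\sum_{L\le k\le2L}\frac{\omega(j+k)}{\sigma+|j+k-\ell|}.
\]
If $|j-\ell|\le(K-1)L$, then $\omega(j+k)\le\omega(j)/R$, and the sum is $O(\omega(j)/\log n)$. Otherwise $|j+k-\ell|\ge(K-3)L$, and the sum is at most $2\omega(j)/(K-3)$. Taking $K=8M+3$ gives $\|F_1/\omega\|\le N/4$. Also $\|F_2/\omega\|\le11N\sigma^{-1}\sum_kr_k\le N/4$. Hence $N\le1+N/2$, that is, $N\le2$.

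Now (\ref{point}) gives $|g(j)|\le n^{o(1)}/(\sigma+|j-\ell|)$. It follows that $\|F_2\|=o(1)$ and $F_1(0)=o(1)$. The differences $w_{k-1}-w_k$ are $O(1/L)$ and vanish for $k>2L+1$, so also
\[
\|\Delta F_1\|\le\sup_j\sum_k|w_{k-1}-w_k|\,|g(j+k)|\le n^{o(1)}/L .
\]
Since $g$ is bounded, (\ref{pert}) shows that $F$ has mean zero under $Po(\ell)$. Therefore $g=g_{h-F_2}-g_{F_1}$ on $\{1,2,\ldots\}$, and (\ref{factors}) gives
\[
\sup_{j\ge1}|\Delta g(j)|\le\frac{1+o(1)}\ell+n^{-7/6+o(1)}=\frac{1+o(1)}\ell .
\]
Finally, $|\Delta g(0)|=|F(0)|/\ell\le(1+o(1))/\ell$.
\end{proof}

\end{document}
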